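# Minimax Rates in the Napkin Graph: How Much a Verma Constraint Can Help

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Napkin graph, a causal effect equals a ratio of g-formulas that does not depend on the trapdoor variable $Z$. This Verma constraint is known to lower asymptotic variances. We show that it can change the rate of convergence, even under strong overlap, and we find the best rate it allows. Let the covariate $W$ have $m$ levels, let $Z\in[0,1]^d$, and let the outcome be bounded. Suppose that the density of $Z$ given $W$ is $\alpha$-Hölder and that the propensity score and outcome regression are $\beta$-Hölder, with $0\le\alpha\le1$ and $0<\beta\le1$. The minimax root-mean-square error then has exact order $n^{-\min(r_1,\dots,r_m)}$, for an explicit sequence $r_j(\alpha,\beta,d)$. It is parametric if and only if $\alpha+\beta\ge d/2$. The upper bound uses only the mean-scale constraint, while the lower bound holds within the hidden-variable model. Without the constraint, every term of the infinite sequence gives a lower bound, so the gain is polynomial when $\beta<d/2$ and $\alpha$ is small. Finally, in submodels with a known outcome law that is free of $Z$, the full constraint can improve polynomially on its mean-scale version.

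## 1 Introduction

A directed acyclic graph (DAG) with hidden variables does two things for an analyst. It determines which causal effects are identified, and it restricts the law of the observed data. Some of the restrictions are independencies that hold only after an intervention. These are known as *Verma constraints* (Robins, 1986; Verma and Pearl, 1990).

The *Napkin graph* (Pearl and Mackenzie, 2018) is a small example in which the two roles meet. Its observed variables form a chain $W\to Z\to X\to Y$. A hidden variable $U_1$ affects $W$ and $X$, and an independent hidden variable $U_2$ affects $W$ and $Y$. The formula identifying the effect of $X$ on $Y$ contains a value of the *trapdoor variable* $Z$ (Helske et al., 2021), and the Verma constraint says that every value gives the same answer.

Guo et al. (2025) average over $Z$ with a prespecified density $\tilde p$, construct doubly robust estimators, and reduce variance by optimizing $\tilde p$ under a mean-scale version of the constraint. Nabi et al. (2026) develop the efficiency theory for the full, distributional constraint. Both papers concern the constant in front of $n^{-1/2}$. The estimators of Guo et al. require products of nuisance errors to be $o_P(n^{-1/2})$, which at the usual Hölder rates means $\alpha\beta>d^2/4$. This leaves open how far that condition can be weakened, and what the constraint is worth once root-$n$ estimation fails.

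The closest minimax results concern other functionals. Robins et al. (2009) proved the lower bound $n^{-2(\alpha+\beta)/(2\alpha+2\beta+d)}$ for a mean with missing data. Robins et al. (2017) attained it when the covariate density is sufficiently smooth. Zeng et al. (2024) showed that effect homogeneity improves rates with many discrete strata. For a constant conditional variance under a rough design, Aronow and Lopatto (2026) found the minimax exponent; see also Dobriban et al. (2026). Hou and Li (2026) treat conditional treatment effects under rough and uniform designs, and leave Hölder designs open. In the last three works a second spatial scale arises from smoothness above one. In our problem it arises below one, and clusters of up to $m$ observations determine the rate.

We make two contributions, for finite $W$, continuous $Z$, bounded outcomes, strong overlap and Hölder exponents at most one. *First,* we determine the minimax rate up to constants. It is the same in the mean-scale model, the full Verma model and the hidden-variable model. It can be polynomially slower than the rate of Robins et al., and polynomially faster than any rate available without the constraint. *Second,* when the outcome laws are known, free of $Z$ and have distinct means, we bound the rate under the full constraint in terms of their linear rank. This separates the full constraint from the mean-scale one. To our knowledge, minimax rates for the Napkin effect have not been published before.

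Section 2 defines the models, Section 3 gives the upper bound, and Section 4 gives the lower bounds and comparisons. Section 5 discusses limitations. The Appendix contains the proofs.

## 2 Target parameter and models

We observe $n$ independent copies of $(W,Z,X,Y)$, where $W\in[m]=\{1,\dots,m\}$ with $m\ge2$, $Z\in[0,1]^d$, $X\in\{0,1\}$ and $|Y|\le1$. In the application of Guo et al. (2025), $W$ has three levels and $Z$ is scalar. Put $p_w=P(W=w)$, let $f_w$ be the density of $Z$ given $W=w$, and define
$$\pi_w(z)=P(X=1\mid Z=z,W=w),\qquad \mu_w(z)=\mathbb E(Y\mid X=1,Z=z,W=w).$$

Fix $0\le\alpha\le1$, $0<\beta\le1$, $0<c_0\le1/(2m)$ and $C_0\ge2$. The nonparametric model $\mathcal M_{\rm np}$ consists of the laws that satisfy the following for every $w$:

(i) *Strong overlap:* $p_w\ge c_0$, $\ c_0\le f_w\le C_0$ and $c_0\le\pi_w\le1-c_0$.

(ii) *Density smoothness:* $|f_w(z)-f_w(z')|\le C_0\|z-z'\|^\alpha$. For $\alpha=0$ this adds nothing to (i).

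(iii) *Regression smoothness:* $\pi_w$ and $\mu_w$ satisfy the same inequality with exponent $\beta$.

Let $\kappa_1=\sum_wp_w\pi_w\mu_w$ and $\kappa_2=\sum_wp_w\pi_w$. Under the Napkin graph, the target $\psi=\mathbb E(Y^1)$ satisfies
$$\psi=\kappa_1(z)/\kappa_2(z)\quad\text{for every }z\tag{1}$$
(Guo et al., 2025, Lemma 1). We consider three submodels,
$$\mathcal M_{\rm dag}\subset\mathcal M_{\rm full}\subset\mathcal M_{\rm mean}\subset\mathcal M_{\rm np}.$$

- In $\mathcal M_{\rm mean}$, the ratio in (1) is constant in $z$, and $\psi$ denotes its value.
- In $\mathcal M_{\rm full}$, the normalized version of the measure $\sum_wp_wP(X=x,Y\in\cdot\mid z,w)$ is constant in $z$ for each $x$.
- In $\mathcal M_{\rm dag}$, the law is a margin of the Napkin DAG, so all inequality constraints hold as well.

The minimax risk is $\mathcal R_n(\mathcal M)=\inf_{\hat\psi}\sup_{P\in\mathcal M}\{\mathbb E_P(\hat\psi-\psi)^2\}^{1/2}$. Positive constants $c,C$ may depend on all fixed parameters, but not on $n$ or $P$. All bounds are for sufficiently large $n$.

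The rates are expressed through
$$\theta_1=0,\qquad\theta_2=\frac1{\alpha+\beta},\qquad\theta_j=\frac{(j-1-\alpha/\beta)_+}{\beta+(j-2)\alpha}\quad(j\ge3),$$
$$r_j=\frac{j}{2+d\theta_j},\qquad r(J)=\min_{1\le j\le J}r_j.\tag{2}$$
Thus $r_1=1/2$, and $r_2$ is the exponent of Robins et al. (2009).

## 3 Estimation

By (1), $\psi=\int\nu\kappa_1/\int\nu\kappa_2$ for every positive weight $\nu$, even one that depends on the unknown law. A prespecified weight $\tilde p$ leads to the inverse weights $\tilde p/f_w$. The choice $\nu=\prod_vf_v$ leads instead to $\prod_{v\ne w}f_v$, which is a polynomial in the densities. Both integrals are then multilinear functionals of order $m$.

We use a binned and normalized version of this product, and correct the remaining bias at finer resolutions.

**Lemma 1.** *Let $\mathcal W\subset[m]$ have at least two elements. For $R\in\{X,XY\}$ put $b_w^R(z)=\mathbb E(R\mid Z=z,W=w)$. There are statistics $\hat\Theta_w^R$ with the following property. For every $P\in\mathcal M_{\rm np}$ there are a random function $\nu$, common to all $w$ and $R$, and an event $\mathcal G$ with $P(\mathcal G^c)\le C/n$, such that $c\le\nu\le C$ on $\mathcal G$ and*
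$$\mathbb E\Big[1_{\mathcal G}\Big(\hat\Theta_w^R-\int\nu\,b_w^R\Big)^2\Big]\le Cn^{-2r(|\mathcal W|)},\qquad w\in\mathcal W.$$

Appendix S2.1 gives the construction and proof. Truncated multilinear expansions go back to Kerkyacharian and Picard (1996) and Robins et al. (2017). We estimate different factors on different folds, as in Newey and Robins (2018).

Take $\mathcal W=[m]$ and let $\hat p_w$ be the sample proportions. Define
$$\hat\psi=\frac{\sum_w\hat p_w\hat\Theta_w^{XY}}{\sum_w\hat p_w\hat\Theta_w^{X}},$$
clipped to $[-1,1]$ and set to zero if the denominator vanishes.

**Theorem 2.** $\ \sup_{P\in\mathcal M_{\rm mean}}\mathbb E_P(\hat\psi-\psi)^2\le Cn^{-2r(m)}$.

The proof is in Appendix S2.2.

## 4 Limits of inference in a semiparametric Napkin model

### 4.1 The minimax rate

All our lower bounds come from one auxiliary experiment. Let $W$ be uniform on $[m]$, let $Z\mid W=w$ have density $f_w$, and let $R\in\{-1,1\}$ have conditional mean $b_W(Z)$. Write $b=(b_1,\dots,b_m)$.

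**Lemma 3.** *Let $S\subset\mathbb R^m$ be a subspace such that every nonzero vector of $S^\perp$ has at least $J\ge1$ nonzero entries. Fix $e\in\mathbb R^m$ and $\gamma>0$. There is $c>0$ such that, for large $n$, two priors on $(f,b)$, labeled $+$ and $-$, satisfy:*

*(a) $b(z)\in S\pm cn^{-r(J)}e$ for all $z$, with the sign given by the label;*

*(b) $\|f_w-1\|_\infty$, $\|b_w\|_\infty$, the $\alpha$-Hölder constant of $f_w$ and the $\beta$-Hölder constant of $b_w$ are at most $\gamma$;*

*(c) the two mixture laws of $n$ copies of $(W,Z,R)$ are within total variation distance $1/2$.*

The proof is in Appendix S2.3. For the exponent $r_j$ with $j\ge3$, it uses two scales, $h$ and $H=h^{1-\alpha/\beta}$, to hide a shift of order $\delta=h^{\beta+(j-2)\alpha}$. The relevant moments differ only when $j-1$ observations lie within distance of order $h$ and another lies within distance of order $H$. Solving $\delta^2n^j(h^{j-2}H)^d=1$ gives $r_j$.

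Matching density-weighted moments with overlapping bumps in a Poisson experiment is also the strategy of Aronow and Lopatto (2026). The additional ingredient here is Lemma 7. It matches $j-1$ points unconditionally and $j-2$ points given a coarse variable, while respecting the linear constraint.

**Theorem 4.** *Under (i)–(iii), for each $\mathcal M\in\{\mathcal M_{\rm dag},\mathcal M_{\rm full},\mathcal M_{\rm mean}\}$,*
$$cn^{-r(m)}\le\mathcal R_n(\mathcal M)\le Cn^{-r(m)}.$$
*The lower bound holds even if $p_w=1/m$ and $\pi_w\equiv1/2$ are known. The rate is $n^{-1/2}$ if and only if $\alpha+\beta\ge d/2$.*

The proof is in Appendix S2.4. The hard laws have $\mathbb E(Y^0)=0$. The same rate therefore holds for the average treatment effect when the assumptions are made for both treatment levels.

Three special cases follow from (2).

- For scalar $Z$, $\beta\ge1/2$ gives the root-$n$ rate with no smoothness of $f_w$.
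- For $m\ge3$, the rate is slower than $n^{-r_2}$ whenever $2(\alpha+\beta)<d(1-2\alpha/\beta)$.
- For $\alpha=0$ and $\beta<d/2$, every additional level of $W$ lowers the exponent:
$$r(m)=\frac{m\beta}{2\beta+(m-1)d}.\tag{3}$$

For $d\le2$, a smoothness exponent equal to one already gives the parametric rate. The restriction $\alpha,\beta\le1$ then loses nothing.

### 4.2 The gain from the mean-scale constraint

Outside $\mathcal M_{\rm mean}$, the target of Guo et al. (2025) is $\psi(P;\tilde p)=\int\tilde p\,\kappa_1/\int\tilde p\,\kappa_2$. For this functional the sequence of obstructions does not stop at $m$.

**Corollary 5.** *For every fixed density $\tilde p$ on $[0,1]^d$ and every integer $J\ge1$, the minimax risk for $\psi(P;\tilde p)$ over $\mathcal M_{\rm np}$ is at least $c_Jn^{-r(J)}$.*

The proof is in Appendix S2.5. If $\beta<d/2$ and $\alpha$ is small enough, then $r_1>\dots>r_{m+1}$ by (3) and continuity. The Verma constraint then gains a power of $n$. For example, take $d=1$, $\alpha=0$ and $\beta=1/4$. The constrained exponent is $1/3$ for binary $W$ and $3/10$ for ternary $W$. Without the constraint it is at most $1/4$ in both cases.

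### 4.3 The gain from the full constraint

Theorem 4 shows that the full constraint does not improve the worst-case rate. It can do so in submodels where the outcome law is informative.

Fix probability laws $K_1,\dots,K_m$ on $[-1,1]$ with distinct means, and let $\rho\ge2$ be the dimension of their linear span. A superscript $K$ restricts a model to laws under which $Y\mid X=1,Z=z,W=w$ has law $K_w$ for all $z$.

**Theorem 6.** *In this setting,*
$$\mathcal R_n(\mathcal M^K_{\rm mean})\ge cn^{-r(m-1)},\qquad\mathcal R_n(\mathcal M^K_{\rm full})\le Cn^{-r(m-\rho+2)}.$$
*If every $\rho$ of the laws $K_w$ are linearly independent, then also $\mathcal R_n(\mathcal M^K_{\rm full})\ge cn^{-r(m-\rho+1)}$.*

The proof is in Appendix S2.6. If $\rho\ge4$, $\beta<d/2$ and $\alpha$ is small enough, the full constraint gives a polynomially faster rate than the mean-scale constraint.

## 5 Discussion

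Under strong overlap, the Verma constraint of the Napkin graph lets the analyst choose a weight that makes the problem multilinear of order $m$. Theorem 4 shows that, over the classes considered here, no other consequence of the graph improves the resulting worst-case rate.

Several questions remain. The two bounds for the full model in Theorem 6 differ by one in the argument of $r$, and we have not closed that gap. Our estimator uses $(\alpha,\beta)$, and we prove no limit distribution for it. Smoothness above one in dimension $d\ge3$ and continuous $W$ are not covered.

---

# Supplementary Materials

## S1 Notation and facts about the exponents

Put $a=\alpha/\beta$. For a given $J$, define
$$N=\frac{\log_2n}d,\qquad T=r(J)\log_2n,\qquad\delta=2^{-T},\qquad G=N-\frac{2T}d\ge0,$$
$$V_j=\theta_jT,\qquad t_k=\frac T{\beta+k\alpha}.$$
Apart from $\delta$, each is a constant multiple of $\log n$. Note that $V_2=t_1$. Definition (2) gives
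$$V_j\le(j-1)N+G\quad(j\le J),\quad\text{with equality exactly when }r_j=r(J).\tag{S1}$$

If $a<1/2$, then for $k\ge1$,
$$V_{k+2}=(k+1-a)t_k,\qquad kt_k\le V_{k+1}.\tag{S2}$$
The inequality is an equality for $k=1$. For $k\ge2$ it reduces to $a(k-1-ka)\ge0$.

If $a\ge1/2$ and $j\ge3$, then
$$j\{1+(j-2)a\}-2(1+a)(j-1-a)=(j-2)^2a+2a^2-(j-2)\ge(j-3)^2/2.$$
Hence $\theta_j\le j\theta_2/2$, and
$$r_j>r_2\qquad(a\ge1/2,\ j\ge3).\tag{S3}$$

## S2 Proofs

### S2.1 Lemma 1: Weighted integrals

The proof never uses $\sum_wp_w=1$. We may therefore relabel $\mathcal W$ as $[m]$ and take $J=m$ in Section S1. Assume $a<1/2$ until Step 8.

Split the sample into a fixed number of folds, each of size $n'\asymp n$. Let $E_l$ average a function or measure over dyadic cells of side $2^{-l}$, and put $D_l=E_l-E_{l-1}$. Set
$$L=\Big\lfloor\frac{V_m}{m-1}\Big\rfloor,\qquad l_0=\min\Big\{L,\Big\lfloor\frac{\log_2n}{4(d+1)}\Big\rfloor\Big\}.$$
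Then $c\log n\le l_0\le N$ and $L\le t_1$.

**Step 1: Normalization.** Let $g_v=p_vf_v$. Let $\hat g_v$ be its level-$l_0$ histogram on the first fold, truncated below at $c_0^2$. Define
$$\mathcal G=\{\max_v\|\hat g_v-E_{l_0}g_v\|_\infty\le2^{-l_0}\}.$$
Since $2^{-(d+1)l_0}\ge n^{-1/4}$, Hoeffding's inequality gives $P(\mathcal G^c)\le Cne^{-c\sqrt n}$. From now on, condition on a first fold in $\mathcal G$.

Put
$$F_v=g_v/\hat g_v,\qquad\nu=\prod_vE_LF_v.$$
These functions lie between positive constants. Define $\xi_{v,l_0}=E_{l_0}F_v-1$ and $\xi_{v,l}=D_lF_v$ for $l>l_0$. Fix $w$ and $R$, and write $b=b^R_w$, $F=F_w$ and $F^\circ=Fb$. Because $\hat g_v$ is constant on level-$l_0$ cells,
$$\|\xi_{v,l}\|_\infty\le C2^{-\alpha l}\quad(l\ge l_0),\qquad\|D_lF^\circ\|_\infty\le C2^{-\min(\alpha,\beta)l}\quad(l>l_0).\tag{S4}$$

**Step 2: A telescoping identity.** The function $b^{(l)}=E_lF^\circ/E_lF$ is a weighted cell average of $b$, so $\|b^{(l)}-b\|_\infty\le C2^{-\beta l}$. For $t>L$ let
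$$u_t=D_tF^\circ-b^{(t-1)}D_tF=E_tF\,(b^{(t)}-b^{(t-1)}),\qquad\omega_t=\frac\nu{E_tF\,E_{t-1}F}.$$
Then $\|u_t\|_\infty\le C2^{-\beta t}$ and $E_{t-1}u_t=0$. In particular $\int\nu u_t/E_{t-1}F=0$. Subtracting this from $\int\nu u_t/E_tF$ and summing over $t$ gives
$$\int\nu b=\int E_LF^\circ\prod_{v\ne w}E_LF_v-\sum_{t>L}\int u_t\,D_tF\,\omega_t.\tag{S5}$$
The $t$th summand is $O(2^{-(\alpha+\beta)t})$, so the terms with $t>t_1$ total $O(\delta)$.

**Step 3: Estimating products.** On a fresh fold, put mass $1\{W_i=v\}/\{n'\hat g_v(Z_i)\}$ at each $Z_i$. The resulting measure has mean density $F_v$. Taking $v=w$ and multiplying the masses by $R_i$ gives mean density $F^\circ$.

Suppose each $\phi_i$ is obtained by applying $E_{l_i}$ or $D_{l_i}$ to one of these functions, possibly subtracting 1. Let $\hat\phi_i$ be its empirical version, using a different fold for each $i$. Then $\int\prod_i\hat\phi_i$ is unbiased for $\int\prod_i\phi_i$. Its variance is
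$$\sum_{\mathcal I\ne\emptyset}\iint\prod_{i\in\mathcal I}\operatorname{Cov}\{\hat\phi_i(z),\hat\phi_i(z')\}\prod_{i\notin\mathcal I}\phi_i(z)\phi_i(z')\,dz\,dz'.$$
The $i$th covariance has absolute value at most
$$Cn^{-1}\big(1+2^{dl_i}1\{z,z'\text{ share a level-}(l_i-1)\text{ cell}\}\big).$$
This bound has supremum $O(2^{dl_i}/n)$ and integral $O(1/n)$. Use the integral for one factor of largest level in $\mathcal I$ and the supremum for the others. Since $n^{-1}=\delta^22^{-dG}$,
$$\operatorname{Var}\int\prod_i\hat\phi_i\le C\delta^2\sum_{\mathcal I\ne\emptyset}2^{d\{x(\mathcal I)-G\}}\prod_{i\notin\mathcal I}\|\phi_i\|_\infty^2,\tag{S6}$$
where
$$x(\mathcal I)=\sum_{i\in\mathcal I}l_i-\max_{i\in\mathcal I}l_i-(|\mathcal I|-1)N.$$

For the first term of (S5), $x(\mathcal I)=(|\mathcal I|-1)(L-N)\le G$ by (S1). That term is therefore estimated with variance $O(\delta^2)$. If $m=2$ or $\alpha=0$, then $L=\lfloor t_1\rfloor$ and the proof is complete. Assume now that $m\ge3$ and $\alpha>0$.

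**Step 4: The correction terms.** Fix an integer $L<t\le t_1$. Consider a formal monomial $M=\prod_{i=2}^k\xi_{v_i,l_i}$ with $l_0\le l_i\le t$, where $k=1$ means $M=1$. Set $l_1=t$ and
$$s=\sum_{i=1}^kl_i,\quad g=kt-s,\quad\sigma=T-\beta t-\alpha s,\quad\Delta=g+|\sigma|,\quad y^*=\frac{T-\alpha(s+t)}\beta.\tag{S7}$$
Let $\eta\in(0,1)$ be a small constant, chosen in Step 7. Let $y=y(M)$ be the point of $[l_0,t-1]$ nearest to $\lceil y^*+\eta\Delta\rceil$.

We claim that there are a fixed integer $k_0$ and known, uniformly bounded coefficients $\gamma_{t,M}$ such that, in supremum norm,
$$\omega_t=\sum_{\deg M<k_0}\gamma_{t,M}\,M\,E_{y(M)}F+O(1/n).\tag{S8}$$

Indeed, $E_lF_v=1+\sum_{l_0\le l'\le l}\xi_{v,l'}$. Thus $\omega_t$ is a power series in the $\xi$'s whose coefficients are dominated in absolute value by those of $(1-\sum\xi)^{-m-2}$. Define $\gamma_{t,M}$ by induction on degree, as the coefficient of $M$ in $\omega_t$ minus the sum of $\gamma_{t,M'}$ over all $M'$ with $M=M'\xi_{w,l}$ for some $l\le y(M')$. That sum has at most $\deg M$ terms. The coefficients are therefore bounded in terms of $m$ and $k_0$ alone.

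All terms of degree below $k_0$ in (S8) now agree. The remainder is $O\{(\sum|\xi|)^{k_0}\}$, and $\sum|\xi|\le Cn^{-c}$ by (S4). A large $k_0$, independent of $\eta$, proves the claim.

Substituting (S8) into (S5) produces the integrals $I_{t,M}=\int M\,D_tF\,u_t\,E_yF$. Discard those with $\sigma<-\eta g$. Replace each of the others by
$$\tilde I_{t,M}=\int M\,D_tF\,\big(D_tF^\circ\,E_yF-D_tF\,E_yF^\circ\big).$$
This is a difference of two products of the kind treated in Step 3. The statistic $\hat\Theta_w^R$ is the unbiased estimator, from Step 3, of
$$\int E_LF^\circ\prod_{v\ne w}E_LF_v-\sum_{(t,M)\text{ retained}}\gamma_{t,M}\tilde I_{t,M}.$$

**Step 5: Bias.** For every $c>0$,
$$\sum_{t,M}2^{-c\Delta}\le C.\tag{S9}$$
To see this, fix $k$, the indices $v_i$ and the gaps $t-l_i$. The gaps sum to $g$, and $\sigma=T-(\beta+k\alpha)t+\alpha g$ runs through an arithmetic progression as $t$ varies. Sum first over $t$ and then over the gaps.

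A discarded term satisfies
$$|I_{t,M}|\le C2^{-\beta t-\alpha s}=C\delta2^\sigma\le C\delta2^{-\eta\Delta/2}.$$
For a retained term,
$$\tilde I_{t,M}-I_{t,M}=\int M\,(D_tF)^2\,E_yF\,(b^{(t-1)}-b^{(y)}).$$
This vanishes if $y=t-1$. Otherwise $y\ge y^*+\eta\Delta$, and its absolute value is at most $C2^{-\beta y-\alpha(s+t)}\le C\delta2^{-\beta\eta\Delta}$. By (S9), the total bias is $O(\delta)$.

**Step 6: A linear inequality.** Let $1\le k\le k_0$, let $L<t\le t_1$ be an integer, and let $0\le s\le kt$. Define $g,\sigma,\Delta,y^*$ by (S7), and put $\sigma_-=\max(-\sigma,0)$. Then $\Delta\le CT$. We claim that
$$\max\{s-kN,\ s+y^*-(k+1)N\}\le G-c\Delta+C\sigma_-,\tag{S10}$$
with constants independent of $\eta$.

Direct calculation gives
$$kt_k-s=\frac{\beta g+k\sigma}{\beta+k\alpha}\ge c\Delta-C\sigma_-,$$
$$s+y^*=V_{k+2}-\Big(1-a-\frac ak\Big)(kt_k-s)-\frac{ag}k.$$
Here $1-a-a/k\ge1-2a>0$. With (S1) and (S2), these prove the bound on the first entry of (S10) for $k\le m-1$, and on the second entry for $k\le m-2$.

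For larger $k$ we use that the corrections begin only above level $L$. Another direct calculation gives
$$s+y^*=\frac T\alpha-\Big(\frac1a-1+a\Big)t-\Big(\frac1\alpha-\frac1\beta\Big)\sigma.$$
The right side equals $V_m$ at $t=t_{m-2}$ and $\sigma=0$. Moreover
$$t>\frac{V_m}{m-1}=t_{m-2}-\frac{a\,t_{m-2}}{m-1},\qquad t_{m-2}\le t_1\le2N-\frac{2T}d.$$
Therefore
$$s+y^*\le V_m+\frac{1-a+a^2}{m-1}\,t_{m-2}+C\sigma_-\le mN+G-\frac Td+C\sigma_-.$$
Since $y^*=(1-a)t+\sigma/\beta\ge-\sigma_-/\beta$, the same final bound holds for $s$. As $\Delta\le CT$, this covers the first entry for $k\ge m$ and the second for $k\ge m-1$.

**Step 7: Variance.** Each product in a retained $\tilde I_{t,M}$ has one average at level $y<t$ and $k+1$ other factors, at levels $t,l_1,\dots,l_k$. Call the latter *small*: by (S4), each is $O(n^{-c_1})$ with $c_1>0$ independent of $\eta$. Retention implies $\sigma_-\le\eta\Delta$. Also, either $y=l_0\le N$ or $y\le y^*+\eta\Delta+1$. Consider a set $\mathcal I$ in (S6).

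Suppose $\mathcal I$ contains every small factor. Then $x(\mathcal I)$ is $s-kN$ or $s+y-(k+1)N$, and (S10) gives
$$x(\mathcal I)\le G-c\Delta+C\eta\Delta+1.$$

Suppose instead that $\mathcal I$ omits a small factor. Its term in (S6) then carries a factor $O(n^{-2c_1})$. If $t\le N$, then $x(\mathcal I)\le0\le G$. Otherwise, let $k'\ge1$ be the number of $l_1,\dots,l_k$ exceeding $N$, and let $s'\le s$ be their sum. Then
$$x(\mathcal I)\le s'-k'N+(y-N)_+.$$
Replacing $s$ by $s'$ cannot decrease $\sigma$ or $y^*$. Applying (S10) to $(k',t,s')$ thus gives $x(\mathcal I)\le G+C\eta N+1$. The term is at most $C\delta^2n^{C\eta-2c_1}$.

Choose $\eta$ small. Since $\Delta\le C\log n$, both cases give the bound $C\delta^22^{-c\Delta}$. By (S9), the standard deviations of all the corrections sum to $O(\delta)$. This proves the lemma for $a<1/2$.

**Step 8: The case $a\ge1/2$.** Choose $\alpha',\beta'>0$ with $\alpha'+\beta'=\alpha+\beta$ and $\alpha'/\beta'$ slightly below $1/2$. Then $\alpha'<\alpha$. By (S3) and continuity, $r(m)$ is unchanged. Tune the estimator with $(\alpha',\beta')$.

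The true exponents entered the proof in two ways. First, (S4) made the small factors and $\sum|\xi|$ polynomially small, which remains true. Second, they gave bias bounds $2^{-\beta i-\alpha i'}$ with $(i,i')$ equal to $(t,t)$, $(t,s)$ or $(y,s+t)$. In each case $i\le i'$, so the bound is at most $2^{-\beta'i-\alpha'i'}$. The preceding steps therefore apply. ∎

### S2.2 Theorem 2: Upper bound

We have $\sum_wp_w\int\nu b_w^{XY}=\int\nu\kappa_1$ and $\sum_wp_w\int\nu b_w^X=\int\nu\kappa_2$. In $\mathcal M_{\rm mean}$ their ratio is $\psi$, and on $\mathcal G$ the denominator is at least $c$.

By Lemma 1 and the root-$n$ rate of $\hat p_w$, both are estimated on $\mathcal G$ with mean squared error $O(n^{-2r(m)})$. The error of the clipped ratio is at most a constant times the sum of these two errors. The event $\mathcal G^c$ contributes $O(1/n)$. ∎

### S2.3 Lemma 3: Indistinguishable priors

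We begin with a finite-dimensional construction that does not involve $n$. Let $1\le q<J$. Consider pairs $(A,\zeta)$, where $A\in\mathbb R^m$ and $\zeta$ is an $\mathbb R^m$-valued polynomial of degree at most $q$. A *$k$-point product* is a function
$$\Phi(A,\zeta)=\prod_{i=1}^k(1+A_{w_i}u_i)\,\zeta_{w_i}(u_i)^{\iota_i},\qquad w_i\in[m],\ u_i\in\mathbb R,\ \iota_i\in\{0,1\}.$$
Taking $u_i=\iota_i=0$ shows that shorter products are included.

**Lemma 7.** *There are $\tau>0$ and a finitely supported law $\Pi_+$ of $(A,\zeta)$ with $\mathbb EA=0$ and $\zeta(u)\in S+\tau u^qe$ for all $u$, such that the following hold. Here $\Pi_-$ is the law of $(A,-\zeta)$.*

*(a) $B=\zeta(0)$ has the same law under $\Pi_+$ and $\Pi_-$, and every $(q-1)$-point product has the same conditional mean given $B$.*

*(b) Every $q$-point product has the same mean under $\Pi_+$ and $\Pi_-$.*

*Proof.* Choose a finite set $\mathcal B=-\mathcal B\subset S$ on which no nonzero polynomial function on $S$ of degree at most $q$ vanishes identically. Let
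$$\Omega_\tau=\{(A,\zeta):\zeta(0)\in\mathcal B,\ \zeta(u)\in S+\tau u^qe\text{ for all }u\}.$$
Let $\mathcal V$ be the space of functions on $\bigcup_\tau\Omega_\tau$ spanned by the $q$-point products and by the $(q-1)$-point products multiplied by $1\{\zeta(0)=B\}$, for $B\in\mathcal B$. It is finite-dimensional. We first show that an element of $\mathcal V$ vanishing on $\Omega_0$ is zero.

Write $\circ$ for the coordinatewise product. We use the following fact.

> $(*)$ If $v(A)$ is a vector of polynomials of degree at most $q-1$, and $A\circ v(A)\in S^\perp$ for all $A$, then $v=0$.

Indeed, the coefficient of any monomial in $A\circ v(A)$ is a vector of $S^\perp$. It is supported on the variables occurring in that monomial, and there are at most $q<J$ of these.

Let $\nabla_s$ be the gradient with respect to the coefficient of $u^s$ in $\zeta$. For a product $\Phi$, let $\Phi_{-i}$ omit the $i$th factor. Then
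$$\nabla_s\Phi=\Phi^{[s]}+A\circ\Phi^{[s+1]},\qquad\Phi^{[s]}_w=\sum_{i:\,w_i=w,\ \iota_i=1}u_i^s\,\Phi_{-i}.$$

Suppose $\Psi\in\mathcal V$ vanishes on $\Omega_0$. Fix a representation $\Psi=\Psi_1+\Psi_2$, where $\Psi_2$ collects the $q$-point products and $\Psi_1$ the terms with indicators. Use it to extend $\Psi$ to all $\zeta$ with $\zeta(0)\in\mathcal B$, and define $\Psi^{[s]}$ by linearity. Fix an $S$-valued $\zeta$ with $\zeta(0)\in\mathcal B$. Unless stated otherwise, degrees now refer to $A$. Each $\Psi^{[s]}$ has degree at most $q-1$, and differentiation along $S$ gives
$$\Psi^{[s]}+A\circ\Psi^{[s+1]}\in S^\perp,\qquad1\le s\le q.\tag{S11}$$

Since $\Psi_1$ has degree at most $q-1$, the degree-$q$ part of $\Psi_2$ vanishes on $\Omega_0$. As a function of $\zeta(0)$, that part is a polynomial of degree at most $q$. By the choice of $\mathcal B$, it vanishes for every $\zeta(0)\in S$. Its gradient $\nabla_0$ therefore lies in $S^\perp$. This gradient is $A\circ v$, where $v$ is the degree-$(q-1)$ part of $\Psi_2^{[1]}$. By $(*)$, $v=0$. Since $\Psi_1^{[1]}$ has degree at most $q-2$, we obtain $\deg\Psi^{[1]}\le q-2$. A negative degree means the zero polynomial.

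Suppose $\deg\Psi^{[s]}\le q-1-s$ for some $1\le s\le q$. The terms of degree at least $q-s$ in (S11) come only from $A\circ\Psi^{[s+1]}$. By $(*)$ they vanish, so $\deg\Psi^{[s+1]}\le q-2-s$. Induction yields $\Psi^{[q]}=\Psi^{[q+1]}=0$. Hence $\nabla_q\Psi=0$ on $\Omega_0$.

Each coordinate of $\nabla_q\Psi$ is again a combination of the same two kinds of products. Repeating the argument shows that all derivatives of $\Psi$ in the leading coefficient of $\zeta$ vanish on $\Omega_0$. Since $\Psi$ is polynomial in that coefficient, it vanishes on every $\Omega_\tau$.

It follows that evaluations at the points of some finite set in $\Omega_0$ span the dual of $\mathcal V$. Enlarge this set so that it is invariant under $A\mapsto-A$ and under $\zeta\mapsto-\zeta$. Let $\Pi_0$ be uniform on it.

Now add $\tau u^qe$ to $\zeta$ at every support point. The matrix of evaluations of a basis of $\mathcal V$ is continuous in $\tau$ and has rank $\dim\mathcal V$ at $\tau=0$. For small $\tau>0$, there are therefore positive weights on the shifted points that agree with $\Pi_0$ on $\mathcal V$. They sum to one because $1\in\mathcal V$. Call this law $\Pi_+$.

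Both $\mathcal V$ and $\Pi_0$ are invariant under $\zeta\mapsto-\zeta$, so $\Pi_-$ also agrees with $\Pi_0$ on $\mathcal V$. This gives (a) and (b). Finally, $A_w\in\mathcal V$ gives $\mathbb EA=0$. ∎

We now prove Lemma 3. Let $j\le J$ be the smallest index with $r_j=r(J)$. If $j=1$, take $f_w\equiv1$ and $b\equiv\pm cn^{-1/2}e$. The Kullback–Leibler divergence between the samples is $O(c^2)$, which suffices. Otherwise put $q=j-1$.

**Step 1: Scales.** If $j=2$, let $h=H=2^{-t_1}$. If $j\ge3$, then $a<1/2$ by (S3), and we let $h=2^{-t_{j-2}}$ and $H=h^{1-a}$. In both cases $h\le H$ and
$$H^\beta h^{q\alpha}=\delta,\qquad H^\beta h^\alpha\le h^\beta,\qquad n^{q+1}\delta^2(h^{q-1}H)^d=1,\qquad nH^d\to0.\tag{S12}$$
The first two relations are immediate. The third is equality in (S1), since $h^{q-1}H=2^{-V_j}$. For the fourth, $\log_2(1/H)\ge V_j-V_{j-1}$, by (S2) when $j\ge3$ and with equality when $j=2$. Minimality of $j$ and (S1) give $V_j-V_{j-1}\ge N+c\log n$.

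Set $\epsilon=\epsilon_0h^\alpha$ and $\lambda=\lambda_0H^\beta$, for small constants $\epsilon_0,\lambda_0\in(0,1)$.

**Step 2: The priors.** Choose a Lipschitz function $0\le\varphi\le1$ that vanishes outside $(-1,1)^d$ and satisfies $\sum_{\ell\in\mathbb Z^d}\varphi(z-\ell)^q=1$. For example, divide $(1-\|z\|_\infty)_+$ by the $q$-norm of its integer translates. Put $u_\ell(z)=\epsilon\varphi(z/h-\ell)$. Call $h\{\ell+(-1,1)^d\}$ the *patch* of $\ell$, and keep only patches that meet $[0,1]^d$.

Group the indices $\ell$ into *blocks* according to $\mathbf k=\lfloor h\ell/H\rfloor\in\mathbb Z^d$ and $\ell\bmod2$. The patches of a block are disjoint and lie in $H\{\mathbf k+(-1,2)^d\}$. Choose a $C/H$-Lipschitz function $0\le\chi\le1$ that equals one on this cube and vanishes outside $Q=H\{\mathbf k+(-2,3)^d\}$. Give the block the *color* $(\mathbf k\bmod5,\ \ell\bmod2)$. There are $O(H^{-d})$ blocks and at most $10^d$ colors. Blocks of the same color have disjoint cubes $Q$.

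Independently for each block, draw $B$ from its common law in Lemma 7. Given $B$, draw $(A^\ell,\zeta^\ell)$ independently from $\Pi_\pm(\cdot\mid B)$ for each $\ell$ in the block. Define
$$f_w^{\rm blk}=1+\sum_\ell A_w^\ell u_\ell,\qquad b^{\rm blk}=\lambda\Big[\chi B+\sum_\ell\{\zeta^\ell(u_\ell)-B\}\Big].$$
On patch $\ell$ these equal $1+A^\ell_wu_\ell$ and $\lambda\zeta^\ell(u_\ell)$. Off the block's patches they equal $1$ and $\lambda\chi B$. Let $\bar f_w$ be the product of the $f_w^{\rm blk}$ over blocks, let $b$ be the sum of the $b^{\rm blk}$, and put $f_w=\bar f_w/\int\bar f_w$.

Since $B\in S$ and $\sum_\ell u_\ell^q=\epsilon^q$,
$$b(z)\in S\pm\tau\lambda\epsilon^qe=S\pm\tau\lambda_0\epsilon_0^q\,\delta\,e.$$
This is property (a).

The function $\bar f_w-1$ has size $O(\epsilon)$ and Lipschitz constant $O(\epsilon/h)$. The terms $\lambda\chi B$ sum to a function of size $O(\lambda)$ with Lipschitz constant $O(\lambda/H)$. The rest of $b$ has size $O(\lambda\epsilon)$ and Lipschitz constant $O(\lambda\epsilon/h)$. By (S12), the Hölder constants of $f_w$ and $b_w$ are $O(\epsilon_0)$ and $O(\lambda_0)$, respectively. This gives (b).

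**Step 3: Moments of a block.** Take $k$ points $(w_i,z_i)$ and exponents $\iota_i\in\{0,1\}$. Consider the difference between the two priors in the mean of
$$\prod_{i=1}^kf_{w_i}^{\rm blk}(z_i)\,b_{w_i}^{\rm blk}(z_i)^{\iota_i}.\tag{S13}$$
We claim that this difference has two properties:

1. It vanishes unless $k\ge q+1$ and some patch of the block contains at least $q$ of the points.
2. Its absolute value is at most $C^k\lambda\epsilon^q$.

Given $B$, the mean factorizes over patches, and points outside the patches contribute functions of $B$. If each patch contains at most $q-1$ points, Lemma 7(a) shows that the difference is zero. The only other possibility with $k\le q$ is that all $q$ points lie in one patch. Lemma 7(b) then applies. This proves the first property.

For the second, note that changing the prior amounts to changing the sign of $b^{\rm blk}$. The difference is thus zero if all $\iota_i=0$. Otherwise (S13) contains a factor $\lambda$.

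Given $B$, consider a patch containing $k'$ points. The difference in the mean of the corresponding $k'$-point product is a polynomial in $u_1,\dots,u_{k'}$ whose coefficients have absolute sum at most $C^{k'}$. A point with $u_i=0$ contributes a function of $B$. By Lemma 7(a), the polynomial vanishes whenever at most $q-1$ of the $u_i$ are nonzero. Every monomial in it therefore involves at least $q$ variables. For $0\le u_i\le\epsilon$ it is bounded by $C^{k'}\epsilon^q$. Telescoping over the occupied patches proves the second property.

**Step 4: A Poisson comparison.** Let $\mathsf U$ be the uniform probability law on $[m]\times[0,1]^d\times\{-1,1\}$. Consider a Poisson process with intensity $ng\,d\mathsf U$, where
$$g(w,z,R)=2\bar f_w(z)\{1+Rb_w(z)\}.$$
For small $\epsilon_0,\lambda_0$ we have $1\le g\le4$, whichever prior is used in each block.

Change the blocks from $+$ to $-$ one color at a time. At each change, condition on the blocks of all other colors. The restrictions of the process to the cubes $Q$ of the current color and to their complement are then independent. The law on the complement does not change.

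On one cube, let $\mathcal L_g$ be the likelihood ratio relative to intensity $n\,d\mathsf U$, and let $\mathbb E_0$ denote expectation under that intensity. For large $n$,
$$\mathcal L_g\ge e^{-3n|Q|}\ge\tfrac12,\qquad\mathbb E_0\mathcal L_g\mathcal L_{g'}=\exp\Big\{n\int_Q(g-1)(g'-1)\,d\mathsf U\Big\}.$$
The squared Hellinger distance between the two mixtures on this cube is consequently at most
$$\mathbb E_0(\mathbb E_+\mathcal L_g-\mathbb E_-\mathcal L_g)^2=\sum_{k\ge1}\frac{n^k}{k!}\int_{Q^k}\Gamma_k^2\,d\mathsf U^k,\qquad\Gamma_k=(\mathbb E_+-\mathbb E_-)\prod_{i=1}^k\{g(o_i)-1\}.$$

Under the conditioning, $g-1$ is a combination of $1$, $f_w^{\rm blk}$ and $f_w^{\rm blk}b_w^{\rm blk}$, with fixed bounded functions as coefficients. Step 3 gives $|\Gamma_k|\le C^k\lambda_0\delta$. It also shows that $\Gamma_k=0$ unless $k>q$ and $q$ points share a patch. Such configurations have measure at most $C^kH^{d(k-q+1)}h^{d(q-1)}$. By (S12), the series is at most
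$$C\lambda_0^2\,\delta^2n^{q+1}H^{2d}h^{d(q-1)}=C\lambda_0^2H^d.$$

Squared Hellinger distance is subadditive over independent components. Summing over the $O(H^{-d})$ cubes shows that changing one color costs at most $C\lambda_0$ in total variation. For small $\lambda_0$, all colors together cost at most $1/4$.

**Step 5: Normalization and fixed sample size.** Independence of the blocks and $\mathbb EA=0$ give $\mathbb E\bar f_w(z)=1$. Values of $\bar f_w$ at points more than $5H$ apart in supremum norm are independent. Hence $\mathbb E(\int\bar f_w-1)^2\le CH^d$.

The total variation distance between two Poisson processes is at most the $L^2$ distance between the square roots of their intensities. Replacing $\bar f_w$ by $f_w$ therefore changes either mixture by at most
$$C\sqrt n\;\mathbb E\max_w\Big|\int\bar f_w-1\Big|\le C\sqrt{nH^d}\to0.$$
Given $(f,b)$, the normalized process consists of a Poisson$(2n)$ number of independent copies of $(W,Z,R)$. With probability tending to one there are at least $n$, and we select $n$ at random. The two $n$-sample mixtures are thus within distance $1/4+o(1)$. This proves (c). ∎

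### S2.4 Theorem 4: The minimax rate

The upper bound is Theorem 2. For the lower bound, apply Lemma 3 with
$$S=\Big\{v:\sum_wv_w=0\Big\},\qquad e=(1,\dots,1),\qquad J=m,\qquad\gamma=\frac1{4m}.$$
Under the two priors, $m^{-1}\sum_wb_w(z)$ equals the constant $\vartheta=\pm cn^{-r(m)}$.

We realize each such $(f,b)$ in the Napkin DAG. Let $U_1=(I,\xi)$ be uniform on $[m]\times\{-1,1\}$, and let $U_2$ be an independent fair sign. Set
$$P(W=w\mid U_1,U_2)=\frac1m\Big[1+\xi U_2\Big(1\{I=w\}-\frac1m\Big)\Big],$$
$$Z\mid W\sim f_W,\qquad P(X=1\mid Z,U_1)=\frac12+m\xi\,b_I(Z).$$
If $X=0$, let $Y=0$. If $X=1$, let $Y\in\{-1,1\}$ have mean $\vartheta+U_2/2$. Then $\mathbb E(Y^1)=\vartheta$ and $W$ is uniform.

Given $Z=z$ and $W=w$, the hidden variables have density $1+\xi U_2(1\{I=w\}-1/m)$ relative to their uniform law. Averaging over them gives
$$\pi_w(z)=\frac12,\qquad\mathbb E(XY\mid z,w)=\frac\vartheta2+\frac12\Big\{b_w(z)-\frac1m\sum_vb_v(z)\Big\}=\frac{b_w(z)}2.$$
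The law therefore belongs to $\mathcal M_{\rm dag}$. An observation has the distribution of $(W,Z,X,XR)$, where $(W,Z,R)$ comes from the auxiliary experiment and $X$ is an independent fair coin.

By Lemma 3(c), any test between the priors has error probabilities summing to at least $1/2$. Testing by the sign of an estimator shows that, under some law, its error is at least $|\vartheta|$ with probability at least $1/4$. This proves the lower bound.

Finally, $r_j\ge1/2$ is equivalent to $d\theta_j\le2(j-1)$. We have $\theta_j\le(j-1)/(\alpha+\beta)$, with equality at $j=2$. Hence $r(m)=1/2$ exactly when $\alpha+\beta\ge d/2$. ∎

### S2.5 Corollary 5: A prespecified weighting density

Choose $k$ with $km\ge J$. Take the laws of Section S2.4 with $km$ levels and sample size $2kn$. Divide the levels into $k$ groups of size $m$.

Conditional on a group, the law belongs to $\mathcal M_{\rm np}$. Its functional $\psi(P;\tilde p)$ is $m^{-1}\sum_w\int\tilde p\,b_w$, where the sum runs over that group. The average of the $k$ functionals is $\vartheta$.

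Except with probability $O(e^{-cn})$, every group contains at least $n$ observations. Apply any estimator, clipped to $[-1,1]$, to the first $n$ observations in each group, and average the results. If its worst-case risk over $\mathcal M_{\rm np}$ is $\varepsilon_n$, the average estimates $\vartheta$ with risk at most $\varepsilon_n+O(e^{-cn})$. Section S2.4 then gives $\varepsilon_n\ge cn^{-r(km)}\ge cn^{-r(J)}$. ∎

### S2.6 Theorem 6: Outcome rank

**Lower bounds.** Write $\mu_w$ for the mean of $K_w$. From the auxiliary experiment, set $X=(1+R)/2$. Draw $Y\sim K_W$ if $X=1$, and set $Y=0$ otherwise. Then $\pi_w=(1+b_w)/2$, and the constraint at $x=0$ holds trivially. Choose $e$ with $\sum_we_w=0$ and $\sum_w\mu_we_w=m$.

For the mean-scale model, take
$$S=\Big\{v:\sum_wv_w=\sum_w\mu_wv_w=0\Big\}.$$
A vector of $S^\perp$ is an affine function of the distinct numbers $\mu_w$. If nonzero, it has at least $m-1$ nonzero entries.

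For the full model, take $S=\{v:\sum_wv_wK_w=0\}$. Suppose every $\rho$ of the $K_w$ are independent, so that they form a basis of the span. A vector of $S^\perp$ obeys every linear relation among the $K_w$. If it vanishes in $\rho$ coordinates, it is therefore zero. A nonzero vector of $S^\perp$ thus has at least $m-\rho+1$ nonzero entries.

In either case, $b(z)\in S+\vartheta e$ for all $z$ implies the relevant constraint, with $\psi=m^{-1}\sum_w\mu_w+\vartheta$. Lemma 3 with $\gamma=1/4$ and the testing argument of Section S2.4 give both lower bounds.

**Upper bound.** Relabel so that $K_1,\dots,K_\rho$ form a basis. Write $K_w=\sum_{i\le\rho}\Lambda_{iw}K_i$, so that $\Lambda_{iw}=1\{i=w\}$ for $w\le\rho$. The full constraint gives constants $\gamma_i$ such that
$$\sum_w\Lambda_{iw}p_w\pi_w(z)=\gamma_i\kappa_2(z)\quad\text{for all }z.\tag{S14}$$
They satisfy $\sum_i\gamma_i=1$, $|\gamma_i|\le\max|\Lambda|$ and $\psi=\sum_i\gamma_i\mu_i$.

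The left side of (S14) involves only level $i$ and the levels above $\rho$. For $i<i'\le\rho$, apply Lemma 1 with $R=X$ and
$$\mathcal W=\{i,i'\}\cup\{\rho+1,\dots,m\},\qquad|\mathcal W|=m-\rho+2.$$
Together with $\hat p_w$, this gives estimators of $a_{ii'}=\gamma_i\int\nu\kappa_2$ and $a_{i'i}=\gamma_{i'}\int\nu\kappa_2$, where $\nu$ depends on the pair. Outside an event of probability $O(1/n)$, all the multipliers $\int\nu\kappa_2$ are at least $c$, and all the estimators have mean squared error $O(n^{-2r(m-\rho+2)})$.

Let $\hat\gamma$ be a measurable minimizer of
$$\sum_{i<i'}|\hat a_{ii'}x_{i'}-\hat a_{i'i}x_i|$$
subject to $\sum_ix_i=1$ and $|x_i|\le\max|\Lambda|$. Comparing with $x=\gamma$ gives
$$|\gamma_i\hat\gamma_{i'}-\gamma_{i'}\hat\gamma_i|\le C\max|\hat a-a|\quad\text{for all }i,i'.$$
Summing over $i'$ yields $|\gamma_i-\hat\gamma_i|\le C\max|\hat a-a|$. The bounded estimator $\sum_i\hat\gamma_i\mu_i$ therefore has risk $O(n^{-r(m-\rho+2)})$. ∎
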